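\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathrm Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Limits of Oversampling in\\ Low Rank and Low Precision Factorization}
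\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix that is close to rank $k$ can be stored as a product $LR$ of two factors, uniformly quantized with $B$ and $B'$ bits per entry. Randomized algorithms give these factors an inner dimension $m>k$. We determine how much precision the extra dimensions can buy. For large incoherent matrices, relative error $2^{-b}$ is attainable if and only if
\[
\min\{B,B'\}\ge \frac km\,b\qquad\text{and}\qquad B+B'\ge\Big(1+\frac km\Big)b,
\]
up to $O(\log(m/k))$ bits and a doubly logarithmic term. We also find the corresponding region for arbitrary matrices with bounded row norms. Thus moderate oversampling can nearly halve the bit-budget that independent rounding needs, and it can do no more. Our algorithm rounds both factors in ill-conditioned integer bases taken from the ring $\Z[2^{1/q}]$. Our lower bound holds for every pair of factors. It is much stronger than a count of stored bits, and it comes from an uncertainty inequality for the integer matrix underlying $LR$. It also shows that the bit-budget stated in the main theorem of Saha, Srivastava and Pilanci (2023) cannot be attained by any algorithm.
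\end{abstract}

\section{Introduction}

Low rank and low precision are two standard ways to make a large matrix cheaper to store and to apply. Used together, they replace $A\in\R^{n\times d}$ by a product $LR$, where $L\in\R^{n\times m}$ and $R\in\R^{m\times d}$ have entries on uniform grids with $2^B$ and $2^{B'}$ points. Up to one scalar, $LR$ is then a product of two matrices of short integers.

Saha, Srivastava and Pilanci \cite{lplr} study this format. Their algorithm LPLR quantizes a Gaussian sketch of $A$ with $m$ columns, fits the second factor by least squares, and quantizes it too. Their analysis separates the sketch size $m$ from the target rank $k$. It asks which budgets $(B,B')$ keep the squared Frobenius error within an additive $\epsilon$ of a multiple of $\fro{A-A_k}^2$, where $A_k$ is the best rank-$k$ approximation.

In this work, we answer that question for the best possible algorithm. Let the rows of $A$ have norm at most $1$, and let $\mu\in[1,d/k]$ bound the coherence of its leading right singular vectors (Asm.~\ref{asm}). Throughout, we write
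\[
\theta=\frac km\le 1,\qquad b=\frac12\log_2\frac n\epsilon\ge1,\qquad c=\frac12\log_2\mu .
\]
Up to lower order terms, the attainable budgets are exactly those with
\begin{equation}\label{region}
B\ge\theta b,\qquad B'\ge\theta(b+c),\qquad B+B'\ge(1+\theta)b+c .
\end{equation}
The first two inequalities say that each factor must hold enough information, and their right-hand sides vanish as $m/k$ grows. The third has an arithmetic cause, and its right-hand side does not vanish. For $c=0$ and $B=B'$, it says that two $B$-bit factors deliver
\[
b=\frac{2m}{m+k}\,B
\]
bits of accuracy.

\subsection{Related Works}

{\bf Quantized factorizations}: Upper bounds based on rounding the factors appear in \cite{lplr} and in its calibration-aware successor \cite{caldera}. El Mountasser and Jbilou \cite{comp} study when memory saved on precision is well spent on further singular vectors. The closest lower bound is due to Sao et al.~\cite{sao}. They show that independent dithering has expected squared error at least of order $(4^{-B}+4^{-B'})\|A\|_*^2/m$, whichever exact factorization of $A$ is rounded. Their model excludes correlated rounding errors. We go below their bound by using such errors, and our lower bound assumes nothing about how the factors are produced. Zhang and Saab \cite{zs} prove covering lower bounds for a quantized matrix plus a real low-rank matrix. Ordentlich and Polyanskiy \cite{op} find the rate-distortion function of Gaussian matrix multiplication with an arbitrary decoder. Neither setting requires the approximation to be an integer product.

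{\bf Noise shaping}: Moving rounding errors out of a signal subspace is the principle of $\Sigma\Delta$ quantization. G\"unt\"urk \cite{gunturk} obtained errors exponentially small in the oversampling ratio, and Chou and G\"unt\"urk \cite{cg} obtained nearly optimal rates for finite frames. This is the one-sided tradeoff $B\approx\theta b$, with a real-valued decoder. In our problem, the decoder of each factor is the other quantized factor. The splitting scheme of Ozaki et al.~\cite{ozaki} also gains accuracy from extra low-precision products, but it gives those products different scales, so it lies outside our format.

{\bf Geometry of numbers}: Rounding in a lattice basis goes back to Babai \cite{babai}. Obtaining a full-rank lattice from one short element of a number ring is a standard device for ideal lattices \cite{lm}. Our uncertainty inequality is in the spirit of Banaszczyk's transference theorems \cite{ban}, and its proof uses the coherent state expansion of Bargmann \cite{barg}. Related approximation problems in fixed dimension concern rational subspaces \cite{schmidt} and low-rank rational matrices modulo an integer \cite{gao}. We have not found the third inequality in \eqref{region}, or a construction attaining it, in earlier work.

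\section{Proposed Algorithm}

\subsection{Dithered rounding in an integer basis}

The $2^B$ points of a symmetric uniform quantizer are a common multiple of the odd integers of magnitude below $2^B$. An \emph{$(m,B,B')$-factorization} is therefore a matrix
\[
LR=\alpha ZZ'^\top,\qquad Z\in\Z^{n\times m},\quad Z'\in\Z^{d\times m},\quad \|Z\|_{\max}\le2^B,\quad\|Z'\|_{\max}\le2^{B'},
\]
where $Z$ and $Z'$ have odd entries. Our lower bounds allow even entries as well. We denote the rows of $Z$ and $Z'$ by $z_i$ and $z'_j$.

Let $\Q$ round each coordinate independently and without bias to one of the two neighboring integers. For a nonsingular $G\in\Z^{m\times m}$, define
\begin{equation}\label{round}
\Q_G(w)=\mathbf 1+2G\,\Q\big(G^{-1}(w-\mathbf 1)/2\big)=w+2G\varepsilon .
\end{equation}
This vector has odd integer entries. The coordinates of $\varepsilon$ are independent and centered, with magnitude at most $1$ and variance at most $1/4$. The matrix $G$ controls the shape of the error.

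\subsection{Proposed algorithm: two-sided noise shaping}

Embed $x,y\in\R^k$ in $\R^m$ by an isometry $W$, and call its range the \emph{band}. Errors $e$ and $f$ in the two embedded vectors change their inner product by
\begin{equation}\label{three}
\ip e{Wy}+\ip{Wx}f+\ip ef .
\end{equation}
Relative to the dynamic ranges, the in-band errors must be about $2^{-b}$ and $2^{-b-c}$. The out-of-band errors, however, only meet each other. They may be as large as $2^{-u}$ and $2^{-u'}$, where $u,u'\ge0$ and $u+u'=b+c$. A volume count suggests that each factor pays the average of its $m$ exponents, namely
\begin{equation}\label{beta}
\beta=\theta b+(1-\theta)u,\qquad \beta'=\theta(b+c)+(1-\theta)u' .
\end{equation}
Every point of the region \eqref{region} dominates such a pair $(\beta,\beta')$.

We need integer matrices that realize these error shapes with the \emph{same} band on both sides. Put $M=\lceil b+c\rceil$, $N=2^{\beta+1}$ and $N'=2^{\beta'+1}$. Lemma~\ref{blocks} provides a rank-$k$ orthogonal projection $\Pi$, a diagonal matrix $D$ with entries in $[1,2]$, and nonsingular integer matrices $G,G'$. With $F=DGD^{-1}$, $F'=DG'D^{-1}$ and $\Pi^\perp=I-\Pi$, they satisfy
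\begin{equation}\label{filters}
\begin{aligned}
FF^\top&\preceq(4MN)^2\big(4^{-b}\Pi+4^{-u}\Pi^\perp\big),\\
F'^\top F'&\preceq(4MN')^2\big(4^{-b-c}\Pi+4^{-u'}\Pi^\perp\big).
\end{aligned}
\end{equation}
These matrices depend only on the parameters. They are not needed to store or apply the output.

\begin{algorithm}[ht]
\caption{Factorization by two-sided noise shaping}\label{alg}
\KwIn{$A$; a matrix $V\in\R^{d\times k}$ with orthonormal columns and squared row norms at most $\mu k/d$; the matrices $\Pi,D,G,G'$.}
Let $x_i$ and $y_j$ be the rows of $AV$ and $V$. Put $\Lambda=\sqrt{2\ln(4m(n+d))}$.\\
Draw a uniformly random isometry $W$ from $\R^k$ onto the range of $\Pi$. Repeat until $\|Wv\|_\infty\le\Lambda\|v\|/\sqrt k$ for all $v\in\{x_i\}\cup\{y_j\}$.\\
Put $\gamma=(m/k)^{1/4}$, $a=16MN\gamma\sqrt k$ and $a'=8MN'\gamma\sqrt{d/\mu}$.\\
Independently compute $z_i=\Q_G(aD^{-1}Wx_i)$ and $z'_j=\Q_{G'^\top}(a'DWy_j)$.\\
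\Return{$L=Z/a$ and $R=Z'^\top/a'$.}
\end{algorithm}

\section{Approximation Error Analysis}

\begin{assumption}\label{asm}
The rows of $A$ have norm at most $1$. The matrix $V_k\in\R^{d\times k}$ of its top $k$ right singular vectors has squared row norms at most $\mu k/d$.
\end{assumption}

For $\mu=d/k$ the second condition always holds, and we recover the class of \cite{lplr} with its row-norm bound scaled to $1$. We write $\cL=B+B'+b+\log_2(nd)$. For the budgets of interest, $\cL$ is logarithmic in $n$, $d$ and $1/\epsilon$.

\begin{theorem}\label{informal}
{\bf Optimal bit-budgets (Informal)} Suppose that $\mu\ge8$, that $b\ge\max\{c,3\}$, and that $\min\{n,d\}$ exceeds a constant multiple of $\cL m^2/k$. Up to $O(\log(m/k)+\log\cL)$ bits, the inequalities \eqref{region} are necessary and sufficient for every matrix satisfying Asm.~\ref{asm} to have an $(m,B,B')$-factorization with
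\[
\fro{LR-A}^2\le\fro{A-A_k}^2+\epsilon .
\]
\end{theorem}

The formal statements are Thms.~\ref{upper} and \ref{lower}. Their constants are absolute, so $k$ may grow polynomially with $n$. The hard matrices have rank exactly $k$ and condition number at most $2$. Hence the budgets cannot be reduced by allowing a factor in front of $\fro{A-A_k}^2$, or by assuming good conditioning. The condition $b\ge c$ is automatic when $n\ge d$ and $\epsilon\le1$.

\begin{remark}\label{scales}
Implementations often give each row of $L$ and each column of $R$ its own scale. This removes the term $c$, but it barely changes the factor $1+\theta$. With such scales, $B+B'\approx(1+\theta)b$ suffices for every $\mu$ (App.~\ref{appU}). For $k\ge3$, about $(1+\theta-2/m)b$ remains necessary, even if the scales are stored exactly (Thm.~\ref{lowerscales}).
\end{remark}

\subsection{Analysis outline}

For the upper bound, multiplication by an element of $\Z[2^{1/q}]$ is an integer matrix, and a mild diagonal scaling makes it circulant. All such matrices share their eigenvectors, which gives the common band. Minkowski's theorem supplies an element whose eigenvalues have the required sizes. The rest is a variance computation.

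For the lower bound, suppose that $\ip{z_i}{z'_j}\approx\sigma\ip{x_i}{y_j}$ with relative error $\eta=2^{-b}$, for random $x_i,y_j\in[-1,1]^k$. The residual $E_{ij}=\ip{z_i}{z'_j}-\sigma\ip{x_i}{y_j}$ has rank at most $m+k$ and size about $\sigma\eta$. So the kernel $e^{2\pi\mathrm iE}$ should have at most about $(\sigma\eta)^{m+k}$ degrees of freedom. By integrality, this kernel equals the Fourier kernel $e^{-2\pi\mathrm i\sigma\ip xy}$, which has about $\sigma^k$. This suggests $\sigma\gtrsim\eta^{-(1+\theta)}$, while the dynamic ranges force $\sigma\lesssim2^{B+B'-c}$.

Lemma~\ref{unc} makes this comparison rigorous as an integral inequality over $\R^k$. Applying it directly would need exponentially many rows. Lemma~\ref{typ} transfers it to samples of size $O(\cL m^2/k)$, and also yields the other two inequalities of \eqref{region}.

\subsection{Comparison with baselines}

\begin{table}[ht]
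\centering
\caption{Leading coefficients of $\log_2n$ in the worst-case budgets, for $n=d\to\infty$, $\epsilon=1$, fixed $k$ and $m$, and well-conditioned matrices with row norms at most $1$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & $B$ & $B'$ & $B+B'$\\
\midrule
Direct-SVD bound \cite[Prop.~H.1]{lplr} & $1$ & $1$ & $2$\\
Optimum without oversampling & $1/2$ & $1$ & $3/2$\\
{\bf Optimum with oversampling} & $\ge\theta/2$ & $\ge\theta$ & $1+\theta/2$\\
Stated for LPLR \cite[Thm.~G.2]{lplr} (unattainable) & $0$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Independent dithering}: Our hard matrices have $\|A\|_*^2\asymp nk$. By \cite{sao}, independent dithering of any exact factorization then needs $b-\frac12\log_2(m/k)-O(1)$ bits in each factor. For bounded $\mu$, Alg.~\ref{alg} needs about $(1+\theta)b/2$.

{\bf LPLR}: The last row of Tab.~\ref{tab} violates our lower bound, so Thm.~G.2 of \cite{lplr}, the formal version of its Thm.~3.2, is false as stated (Cor.~\ref{refute}). The proof of Lemma~F.1 there bounds $(G\Phi\Phi^\top G^\top)^{-1}$ by $\sigma_{\min}(\Phi)^{-2}(GG^\top)^{-1}$, in the notation of that paper. This needs $\Phi$ to have full row rank, but the lemma is applied to $\Phi=A_k^\top$. The experiments and the two SVD-based bounds in \cite{lplr} do not depend on this step.

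{\bf Total storage}: Let $\mu$ and $m/k$ be bounded and $b\gg\log\cL$. For $n=d$, the optimal factors occupy about $n(m+k)b$ bits, against $2nkb$ for $m=k$. Shorter integers therefore cost memory. For $n\gg d$, the choice $u=0$ uses about $nkb$ bits for every $m$. The tall factor can then be stored in integers $m/k$ times shorter at no leading-order cost.

{\bf Computational complexity}: The matrices $G,G'$ are found once, from shortest vector problems in dimension at most $2M$. Each takes time $2^{O(M)}=\mathrm{poly}(nd/\epsilon)$ \cite{mv}. Given $V$, Alg.~\ref{alg} uses $O(ndk+(n+d)m(k+M))$ arithmetic operations in expectation. One may obtain $V$ from a randomized SVD \cite{hmt}.

\section{A Worked Example}

The mechanism is visible for $k=1$, $m=3$ and ordinary signed $8$-bit integers. Let $x,y\in[-127,127]$, and let $[\cdot]$ denote the nearest integer. Put $f=x-[x]$ and $f'=y-[y]$, and encode
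\[
z=\big([x],\,[16f],\,[x/16]\big),\qquad z'=\big([y],\,[y/16],\,[16f']\big).
\]
The product $[16f][y/16]$ is within $4+127/32<8$ of $fy$, and likewise $[x/16][16f']$ is within $8$ of $xf'$. Since $[x][y]+fy+xf'=xy+ff'$, we get $|\ip z{z'}-xy|<17$. In contrast, $[x][y]$ can be wrong by more than $126$. For $B$-bit integers, replacing $16$ by $2^{B/2}$ gives $3B/2-O(1)$ bits of accuracy, as \eqref{region} predicts.

\section{Conclusions}

We have determined the budgets at which two uniformly quantized factors can approximate a rank-$k$ matrix, up to lower order terms. Shaping the rounding errors of both factors turns oversampling into precision. Each factor alone could gain a factor $m/k$, but the integrality of their product limits the joint gain to $2m/(m+k)$.

\appendix

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. All implied constants are absolute. We use four standard facts.
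\begin{enumerate}
\item[(F1)] (Minkowski) A full-rank lattice in $\R^q$ of determinant $\Delta$ contains a nonzero vector of norm at most $\sqrt q\,\Delta^{1/q}$.
\item[(F2)] \cite[Lemma 2.2]{ball} If $v$ is uniform on the unit sphere of $\R^k$ and $\|w\|\le1$, then $\Pr(|\ip wv|>t)\le2e^{-kt^2/2}$.
\item[(F3)] \cite[Thm.~4.6.1]{ver} Let an $s\times k$ matrix have independent, centered, isotropic rows of subgaussian norm $O(1)$. With probability at least $1-2e^{-t^2}$, its singular values are all within $O(\sqrt k+t)$ of $\sqrt s$.
\item[(F4)] $\|XY^\top\|_*\le\fro X\fro Y$ and $\tr(X^\top Y)\le\|X\|_*\|Y\|$.
\end{enumerate}

\section{Noise shaping: Approximation error analysis}\label{appU}

\subsection{Integer bases with a common band}

\begin{lemma}\label{ring}
{\bf (One block)} Let $q\ge1$ and $0\le p\le q$ be integers. There are a diagonal matrix $D$ with entries in $[1,2]$ and a rank-$p$ orthogonal projection $\Pi$ on $\R^q$ with the following property. For all $s,t>0$ with $s^pt^{q-p}\ge1$, there is a nonsingular $G\in\Z^{q\times q}$ such that $F=DGD^{-1}$ satisfies
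\[
FF^\top=F^\top F\preceq4q^2(s^2\Pi+t^2\Pi^\perp).
\]
\end{lemma}

\begin{proof}
Put $\rho=2^{1/q}$ and $D=\mathrm{diag}(1,\rho,\dots,\rho^{q-1})$. Define the integer matrix $T$ by $Te_j=e_{j+1}$ for $0\le j<q-1$ and $Te_{q-1}=2e_0$. Then $DTD^{-1}=\rho J$, where $J$ is the cyclic shift.

The eigenvalues of $J$ are the $q$-th roots of unity. Choose a set of $p$ of them that is closed under conjugation: take all of them if $p=q$, and otherwise take $\lfloor p/2\rfloor$ nonreal conjugate pairs, together with $1$ if $p$ is odd. The corresponding spectral projection $\Pi$ is real. Put $t_\omega=s$ for the chosen roots $\omega$, and $t_\omega=t$ for the others.

Let $H=s^{-1}\Pi+t^{-1}\Pi^\perp$. The lattice $HD\Z^q$ has determinant at most $\det D\le2^{q/2}$. By (F1), there is a nonzero $g\in\Z^q$ with $\|HDg\|\le2\sqrt q$. (We have left a factor $\sqrt2$ to spare, so a numerical search suffices.) View $g$ as a polynomial of degree less than $q$. Parseval's identity gives
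\[
\frac1q\sum_{\omega^q=1}\frac{|g(\rho\omega)|^2}{t_\omega^2}=\|HDg\|^2\le4q ,
\]
so $|g(\rho\omega)|\le2qt_\omega$ for every $\omega$.

Take $G=g(T)$. Then $F=g(\rho J)$ is normal with eigenvalues $g(\rho\omega)$, which proves the bound. None of these eigenvalues vanishes, because $\rho\omega$ is a root of $x^q-2$, which is irreducible over the rationals by Eisenstein's criterion.
\end{proof}

Taking $q=m$ would cost $O(\log m)$ extra bits. Short blocks avoid this.

\begin{lemma}\label{blocks}
{\bf (Direct sum)} There are matrices $\Pi,D,G,G'$ as in \eqref{filters} that are block diagonal, with blocks of size at most $2M$.
\end{lemma}

\begin{proof}
If $m\le2M$, use one block with $(p,q)=(k,m)$. Otherwise choose integers $0=m_0<m_1<\dots<m_h=m$ with gaps in $[M,2M]$. Give block $l$ the parameters $q=m_l-m_{l-1}$ and $p=\lfloor\theta m_l\rfloor-\lfloor\theta m_{l-1}\rfloor$. In both cases $0\le p\le q$ and $|p/q-\theta|\le1/M$, and the values of $p$ sum to $k$.

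For $(s,t)=(N2^{-b},N2^{-u})$, the definition \eqref{beta} gives
\[
\tfrac1q\log_2(s^pt^{q-p})=1-(p/q-\theta)(b-u)\ge0,
\]
since $|b-u|\le M$. The same holds for $(s,t)=(N'2^{-b-c},N'2^{-u'})$, since $|b+c-u'|\le M$. Apply Lemma~\ref{ring} with these two choices in each block, and take direct sums.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{upper}
{\bf (Sufficient budgets (formal))} Let the rows of $A$ have norm at most $1$, and let $\beta,\beta'$ be as in \eqref{beta}. Put
\[
\Gamma=\log_2\Big(32M\big((m/k)^{1/4}\Lambda+\sqrt{2M}\big)\Big).
\]
For all integers $B\ge\beta+\Gamma$ and $B'\ge\beta'+\Gamma$, the output of Alg.~\ref{alg} is an $(m,B,B')$-factorization. It satisfies $\E[LR]=AVV^\top$ and
\[
\E\fro{LR-A}^2\le\fro{A-AVV^\top}^2+\epsilon .
\]
Under Asm.~\ref{asm} we may take $V=V_k$, so that $AVV^\top=A_k$.
\end{theorem}

\begin{proof}
Write $W=W_0O$, where $W_0$ is a fixed isometry and $O$ is a Haar orthogonal matrix. The rows of $W_0$ have norm at most $1$. By (F2) and a union bound over $m(n+d)$ coordinates, each draw is accepted with probability at least $1/2$. Fix an accepted $W$. Recall that $\|x_i\|\le1$, $\|y_j\|^2\le\mu k/d$ and $\sum_j\|y_j\|^2=k$.

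{\bf Dynamic ranges}: We have $\|aD^{-1}Wx_i\|_\infty\le16MN\gamma\Lambda$ and $\|a'DWy_j\|_\infty\le16MN'\gamma\Lambda$. By \eqref{filters}, $\|G\|\le2\|F\|\le8MN$. Since the blocks have size at most $2M$, the error in \eqref{round} satisfies $\|2G\varepsilon\|_\infty\le16MN\sqrt{2M}$. The same holds for $G'^\top$ and $N'$. Hence $\|Z\|_{\max}\le2^{\beta+\Gamma}$ and $\|Z'\|_{\max}\le2^{\beta'+\Gamma}$.

{\bf Error}: By \eqref{round}, $Dz_i/a=Wx_i+e_i$ and $D^{-1}z'_j/a'=Wy_j+f_j$. Here $e_i=2FD\varepsilon_i/a$ and $f_j=2F'^\top D^{-1}\varepsilon'_j/a'$ are independent and centered. From \eqref{filters},
\[
\Cov(e_i)\preceq\frac{4^{-b}\Pi+4^{-u}\Pi^\perp}{4\gamma^2k},\qquad
\Cov(f_j)\preceq\frac{\mu\,(4^{-b-c}\Pi+4^{-u'}\Pi^\perp)}{4\gamma^2d}.
\]
Now $(LR)_{ij}=\ip{Wx_i+e_i}{Wy_j+f_j}$ has mean $\ip{x_i}{y_j}=(AVV^\top)_{ij}$. The three terms in \eqref{three} are uncorrelated, and the last has variance $\tr(\Cov(e_i)\Cov(f_j))$. Using $\mu=4^c$, $u+u'=b+c$ and $\gamma^4=m/k\ge1$, we get
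\begin{equation}\label{var}
\mathrm{Var}\,(LR)_{ij}\le4^{-b}\Big(\frac{\|y_j\|^2}{4k}+\frac{\|x_i\|^2}{4d}+\frac1{16d}\Big).
\end{equation}
The sum over $i$ and $j$ is at most $n4^{-b}=\epsilon$. Adding the squared bias completes the proof.
\end{proof}

If the columns of $R$ may have their own scales, replace each nonzero $y_j$ by $\sqrt{k/d}\,y_j/\|y_j\|$ and run the algorithm with $\mu=1$. By \eqref{var}, each column of the product has total variance at most $\epsilon/d$. Undoing the normalization gives total variance at most $\sum_j\epsilon\|y_j\|^2/k=\epsilon$. This proves the sufficiency claim in Remark~\ref{scales}.

\section{Lower bounds for arbitrary factors}

Put $r=m+k$. For a positive definite $r\times r$ matrix $P$, write $P[z,x]$ for its quadratic form at $(z,x)\in\R^m\times\R^k$, and define
\[
\Phi(P)=\int_{\R^k}\max_{z\in\Z^m}e^{-2\pi P[z,x]}\,dx .
\]
This measures the set of points $x$ that have an integer code $z$ of small cost.

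\subsection{An uncertainty inequality}

\begin{lemma}\label{unc}
{\bf (Uncertainty)} For every positive definite $P$ and every $\lambda\ge1$,
\[
\Phi(P/\lambda)\,\Phi(P^{-1}/\lambda)\le\lambda^{m+k}.
\]
\end{lemma}

\begin{proof}
Choose measurable minimizers $z(x)$ of $P[\cdot,x]$ and $z'(y)$ of $P^{-1}[\cdot,y]$ over $\Z^m$. Put $\xi(x)=P^{1/2}(z(x),x)$ and $\zeta(y)=P^{-1/2}(z'(y),y)$. Then $\ip{\xi(x)}{\zeta(y)}-\ip xy$ is an integer.

Fix $w,w'\in\R^r$, and put $u(x)=\xi(x)-w$ and $v(y)=\zeta(y)-w'$. The kernel $K(x,y)=e^{2\pi\mathrm i\ip{u(x)}{v(y)}}$ equals $e^{2\pi\mathrm i\ip xy}$ times a unimodular function of $x$ and a unimodular function of $y$. By Plancherel's theorem, it has operator norm $1$ on $L^2(\R^k)$.

For a multi-index $\mathbf l\in\Z_{\ge0}^r$, let $\psi_{\mathbf l}(u)=e^{-\pi\|u\|^2}(\sqrt{2\pi}\,u)^{\mathbf l}/\sqrt{\mathbf l!}$. Then $\sum_{\mathbf l}\psi_{\mathbf l}(u)^2=1$. The functions $f(x)=e^{-\pi\|u(x)\|^2}$ and $g(y)=e^{-\pi\|v(y)\|^2}$ have Gaussian decay. Expanding $e^{-2\pi\mathrm i\ip uv}$ in its power series gives
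\[
f(x)g(y)=K(x,y)\sum_{\mathbf l}(-\mathrm i)^{|\mathbf l|}\,\psi_{\mathbf l}(u(x))\,\psi_{\mathbf l}(v(y)),
\]
where the absolute values of the terms sum to at most $1$. Multiply by $f(x)g(y)$ and integrate term by term. The norm bound on $K$ and Cauchy--Schwarz give
\[
\|f\|_2^2\,\|g\|_2^2\le\sum_{\mathbf l}\|f\cdot\psi_{\mathbf l}(u)\|_2\,\|g\cdot\psi_{\mathbf l}(v)\|_2\le\|f\|_2\,\|g\|_2 .
\]
Therefore, for all $w$ and $w'$,
\[
\int e^{-2\pi\|\xi(x)-w\|^2}dx\int e^{-2\pi\|\zeta(y)-w'\|^2}dy\le1 .
\]
Finally, average over independent $w,w'\sim\mathcal N(0,\frac{\lambda-1}{4\pi}I_r)$. Since $\E\, e^{-2\pi\|\xi-w\|^2}=\lambda^{-r/2}e^{-2\pi\|\xi\|^2/\lambda}$, the claim follows.
\end{proof}

\subsection{From integrals to finite samples}

From now on $N=2^B$, $N'=2^{B'}$, $\eta=2^{-b}$ and $\Omega=2^{\cL}=NN'nd/\eta$, and we assume $m\le\min\{n,d\}$. Call $P$ \emph{tame} if its eigenvalues lie in $[\Omega^{-C_0},\Omega^{C_0}]$. Every form to which we apply this notion will satisfy $\|P^{\pm1}\|\le\Omega^{O(1)}$, with an exponent independent of the constants chosen later. We fix $C_0$ so that all of them are tame.

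Let $\cT_\eta=\{1-l\eta: l\in\Z\}\cap[\frac12,1]$. This set has at most $2^b$ points, and every point of $[\frac12,1]$ is within $\eta$ of it. Call a sequence $x_1,\dots,x_s\in[-1,1]^k$ \emph{typical} if the following two conditions hold.
\begin{enumerate}
\item[(T1)] $\frac14I\preceq\frac1s\sum_ix_ix_i^\top\preceq\frac12I$.
\item[(T2)] Let $\cT$ be $\{1\}$ or $\cT_\eta$. For every tame $P$, every set $\cI$ of at least $s/32$ indices, and all $z_i\in\Z^m$ and $t_i\in\cT$,
\[
\ln\Phi(P)\ge-4\pi\avg_{i\in\cI}P[z_i,t_ix_i]-45k-\ln|\cT| .
\]
\end{enumerate}
Proper subsets $\cI$ and the set $\cT_\eta$ are needed only for Thm.~\ref{lowerscales}.

\begin{lemma}\label{typ}
{\bf (Random samples are typical)} There is an absolute constant $C_1$ such that $s\ge n_0:=\lceil C_1\cL m^2/k\rceil$ independent uniform points of $[-1,1]^k$ are typical with probability at least $0.9$.
\end{lemma}

\begin{proof}
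By (F3), applied to the rows $\sqrt3\,x_i$, condition (T1) holds with probability at least $0.99$.

For a tame $P$, round the entries of $\frac32P$ to the nearest multiples of $\Omega^{-C_0}/r$, keeping the matrix symmetric. The error has spectral norm at most $\Omega^{-C_0}/2$. So the result $P_0$ satisfies $P\preceq P_0\preceq2P$. It takes at most $(4r\Omega^{2C_0}+1)^{r^2}=2^{O(\cL m^2)}$ values.

Fix $P_0$, $\cT$ and $\cI$, and let $\phi(x)=2\pi\min_{z\in\Z^m,\,t\in\cT}P_0[z,tx]$. Then
\[
\E\, e^{-\phi(x_i)}\le\sum_{t\in\cT}(2t)^{-k}\Phi(P_0)\le|\cT|\,\Phi(P_0).
\]
By Markov's inequality for $\prod_{i\in\cI}e^{-\phi(x_i)}$, the bound
\[
\ln\Phi(P_0)\ge-\avg_{i\in\cI}\phi(x_i)-45k-\ln|\cT|
\]
fails with probability at most $e^{-45ks/32}\le4^{-ks}$. A union bound over $P_0$, $\cT$ and $\cI$ gives failure probability at most $2^{O(\cL m^2)-ks}$. This is below $0.01$ when $C_1$ is large. Condition (T2) follows, because $\Phi(P)\ge\Phi(P_0)$ and $\phi(x_i)\le4\pi P[z_i,t_ix_i]$.
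\end{proof}

The next result shows that an integer matrix of rank at most $m$ can approximate a typical rank-$k$ matrix only after division by a large number.

\begin{proposition}\label{denom}
{\bf (Large denominators)} There is an absolute constant $C_2\ge5$ with the following property. Let $(x_i)$ and $(y_j)$ be typical sequences of length at most $\Omega$, and let $\cI$ and $\cJ$ each contain at least a $1/32$ fraction of the respective indices. Let $\cT$ be $\{1\}$ or $\cT_\eta$. Suppose that $t_i,t'_j\in\cT$, that $z_i,z'_j\in\Z^m$ have norm at most $\Omega^{10}$, and that $\sigma_0>0$ satisfies
\begin{equation}\label{hyp}
\avg_{i\in\cI,\,j\in\cJ}\Big(\frac{\ip{z_i}{z'_j}}{\sigma_0}-t_it'_j\ip{x_i}{y_j}\Big)^2\le(64\eta)^2k .
\end{equation}
Put $b_0=b-\frac12\log_2(m/k)-C_2$ and $w=\log_2|\cT|$. If $kb_0\ge2w$, then
\[
\log_2\sigma_0\ge(1+\theta)b_0-2w/m .
\]
\end{proposition}

\begin{proof}
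Put $\lambda=2^{\theta b_0-2w/m}\ge1$, and suppose for a contradiction that $\sigma_0<\lambda2^{b_0}$. Choose a positive integer $h$ such that $\sigma=h\sigma_0$ lies in $[e^{91}\lambda2^{b_0},\,2e^{91}\lambda2^{b_0}]$. Define
\[
\xi_i=(hz_i,\,t_ix_i),\qquad\zeta_j=(z'_j,\,-\sigma t'_jy_j).
\]
We may assume that these vectors have norm at most $\Omega^{O(1)}$. Indeed, if some $\ip{z_i}{z'_j}$ is nonzero, then \eqref{hyp} gives $1/\sigma_0\le\Omega^{O(1)}$, and so $h\le\Omega^{O(1)}$. Otherwise we may replace every $z_i$ by zero.

{\bf Balancing}: Let $S=\avg_{\cI}\xi_i\xi_i^\top+\tau I$ and $S'=\avg_{\cJ}\zeta_j\zeta_j^\top+\tau I$. For $\tau=0$, \eqref{hyp} says that $\tr(SS')=\avg\ip{\xi_i}{\zeta_j}^2\le(64\sigma\eta)^2k$. Since $\sigma\eta\ge1/\Omega$, we can fix $\tau=\Omega^{-O(1)}$ such that $\tr(SS')\le2(64\sigma\eta)^2k$. We use the classical balancing of two Gram matrices (see \cite[Lemma 5.1]{sao}). Put
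\[
U=S^{1/2}S'S^{1/2},\qquad P=S^{-1/2}U^{1/2}S^{-1/2}.
\]
Then $\|P^{\pm1}\|\le\Omega^{O(1)}$, and
\[
\nu:=\tr(PS)=\tr(P^{-1}S')=\tr U^{1/2}\le\sqrt{r\tr(SS')}\le128\,\sigma\eta\sqrt{km}.
\]

{\bf Applying the two lemmas}: Define $P'[z,y]=P^{-1}[z,-\sigma y]/\lambda$. A change of variables gives $\Phi(P')=\sigma^{-k}\Phi(P^{-1}/\lambda)$. The forms $P/\lambda$ and $P'$ are tame. Their averages at the points $(hz_i,t_ix_i)$ and $(z'_j,t'_jy_j)$, respectively, are at most $\nu/\lambda$. By Lemma~\ref{unc} and (T2),
\[
r\ln\lambda-k\ln\sigma\ \ge\ \ln\Phi(P/\lambda)+\ln\Phi(P')\ \ge\ -8\pi\nu/\lambda-90k-2\ln|\cT| .
\]
On the other hand, $m\log_2\lambda=kb_0-2w$, so our choice of $\sigma$ gives $k\ln\sigma\ge91k+r\ln\lambda+2\ln|\cT|$. Together these imply
\[
k\le8\pi\nu/\lambda=O\big(2^{b_0}\eta\sqrt{km}\big)=O(2^{-C_2}k).
\]
This is false when $C_2$ is large enough.
\end{proof}

\subsection{Necessity of the three inequalities}

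\begin{theorem}\label{lower}
{\bf (Necessary budgets (formal))} There is an absolute constant $C$ with the following property. Let $B,B'\ge1$, $8\le\mu\le d/k$, $b\ge\max\{c,3\}$ and $\min\{n,d\}\ge C\cL m^2/k$. Then there is a rank-$k$ matrix $A$ that satisfies Asm.~\ref{asm}, has its nonzero singular values in $[\sqrt{n/(8k)},\sqrt{n/(2k)}]$, and is hard in the following sense. Suppose that $\fro{\alpha ZZ'^\top-A}^2\le\epsilon$ for some $\alpha\in\R$, $Z\in\Z^{n\times m}$ and $Z'\in\Z^{d\times m}$ with $\|Z\|_{\max}\le2^B$ and $\|Z'\|_{\max}\le2^{B'}$. Then
\begin{align}
B&\ge\theta b-C,\label{l1}\\
B'&\ge\theta(b+c)-\tfrac12\log_2\cL-C,\label{l2}\\
B+B'&\ge(1+\theta)b+c-\tfrac52\log_2(m/k)-\tfrac12\log_2\cL-C.\label{l3}
\end{align}
\end{theorem}

\begin{proof}
{\bf The matrix}: We use $d_1=\max\{\lceil2d/\mu\rceil,n_0\}$ \emph{heavy} columns and $d_0=d-d_1$ \emph{light} columns. For large $C$ we have $n\ge n_0$ and $d_0\ge d_1\ge n_0$. Put $\chi=\sqrt{d_0/d_1}\ge1$. Since $d/\mu\ge k$, we have $2d/\mu\le d_1\le(3+n_0/k)d/\mu$. Hence
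\begin{equation}\label{chi}
c-\log_2(m/k)-\tfrac12\log_2\cL-O(1)\le\log_2\chi\le c\le b .
\end{equation}
By Lemma~\ref{typ}, there are matrices $X$, $Y_0$ and $Y_1$ whose rows form typical sequences of lengths $n$, $d_0$ and $d_1$. Write $x_i$ for the rows of $X$, and $y_j$ for the rows of $Y_0$ and $Y_1$. Define
\[
Y=\begin{bmatrix}Y_0/\sqrt{d_0}\\ Y_1/\sqrt{d_1}\end{bmatrix},\qquad A=\frac{XY^\top}{\sqrt k}.
\]
By (T1), $\frac12I\preceq Y^\top Y\preceq I$ and $\frac n4I\preceq X^\top X\preceq\frac n2I$. This gives the singular value bounds, and shows that the rows of $A$ have norm at most $1$. Up to an orthogonal factor on the right, $V_k=Y(Y^\top Y)^{-1/2}$. Its squared row norms are at most $2k/d_1\le\mu k/d$, so Asm.~\ref{asm} holds.

Let $\hat A=\alpha ZZ'^\top$ satisfy $\fro{\hat A-A}^2\le\epsilon=n\eta^2$. Since $\fro A^2\ge n/8>\epsilon$, we have $\hat A\ne0$. We may take $\alpha>0$, and integrality gives $\alpha\le\fro{\hat A}\le2\sqrt n$. The matrices $H$ and $H'$ below therefore have norm at most $\Omega^{O(1)}$, which makes the forms $P_1,P_2,P_3$ tame. We will use the bound $\sum_{z\in\Z^m}e^{-\pi\|z\|^2/N^2}\le(1+N)^m\le(2N)^m$.

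{\bf The left factor}: Multiply $\hat A-A$ on the right by $\sqrt k\,(Y^\top)^\dagger$, which has norm at most $\sqrt{2k}$. With $H=\alpha\sqrt k\,Y^\dagger Z'$, this gives $\avg_i\|x_i-Hz_i\|^2\le2k\eta^2$. So the form
\[
P_1[z,x]=\|z\|^2/N^2+\|x-Hz\|^2/\eta^2
\]
has average at most $3m$ at the points $(z_i,x_i)$. By (T2), $\Phi(P_1)\ge e^{-O(m)}$. Bounding the maximum over $z$ by a sum gives $\Phi(P_1)\le(2N)^m\eta^k$. This proves \eqref{l1}.

{\bf The right factor}: Multiply $\hat A-A$ on the left by $\sqrt{kd_0}\,X^\dagger$, and put $H'=\alpha\sqrt{kd_0}\,X^\dagger Z$. Since $\|X^\dagger\|\le2/\sqrt n$, we get
\[
\avg_{j\text{ light}}\|y_j-H'z'_j\|^2\le4k\eta^2,\qquad
\avg_{j\text{ heavy}}\|\chi y_j-H'z'_j\|^2\le4k\eta^2\chi^2\le4k .
\]
Consider the forms
\begin{align*}
P_2[z,y]&=\|z\|^2/N'^2+\|H'z\|^2+\|y-H'z\|^2/\eta^2,\\
P_3[z,y]&=\|z\|^2/N'^2+\|\chi y-H'z\|^2 .
\end{align*}
They have averages $O(m)$ at the light and heavy points $(z'_j,y_j)$, respectively. By (T2), $\Phi(P_2)\Phi(P_3)\ge e^{-O(m)}$.

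Let $\Theta=\sum_ze^{-2\pi P_3[z,0]}$. Bounding the maximum by a sum gives $\Phi(P_2)\le\eta^k\Theta$. For any $z_*\in\Z^m$, we have $P_3[z_*+z,y]\le2P_3[z_*,y]+2P_3[z,0]$. Exponentiating and summing over $z$ gives
\[
\Theta\,\max_{z_*}e^{-2\pi P_3[z_*,y]}\le\sum_ze^{-\pi P_3[z,y]} .
\]
Integrating over $y$ yields $\Theta\,\Phi(P_3)\le(2N')^m\chi^{-k}$. Hence $e^{-O(m)}\le(2N')^m(\eta/\chi)^k$, that is, $B'\ge\theta(b+\log_2\chi)-O(1)$. Now \eqref{l2} follows from \eqref{chi} and $\theta\log_2(1/\theta)\le1$.

{\bf The sum}: If $b_0<0$, then $(1+\theta)b+c\le3b\le\frac32\log_2(m/k)+3C_2$, and \eqref{l3} is trivial. So assume $b_0\ge0$, and put $\sigma_0=1/(\alpha\sqrt{kd_0})$. On the light columns,
\[
\ip{z_i}{z'_j}/\sigma_0-\ip{x_i}{y_j}=\sqrt{kd_0}\,(\hat A-A)_{ij}
\]
has mean square at most $k\eta^2$. Prop.~\ref{denom} with $\cT=\{1\}$ gives $\log_2\sigma_0\ge(1+\theta)b_0$.

The heavy columns bound $\sigma_0$ from above. The heavy block of $A$ has $k$ singular values, each at least $\frac14\sqrt{n/k}$. Its polar factor has spectral norm $1$ and Frobenius norm $\sqrt k$. Testing the heavy block $\hat A_1$ of $\hat A$ against this factor, and using (F4) and $\eta\le1/8$, gives
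\[
\tfrac18\sqrt{nk}\le\tfrac14\sqrt{nk}-\sqrt{k\epsilon}\le\|\hat A_1\|_*\le\alpha NN'm\sqrt{nd_1}.
\]
Thus $\sigma_0\le8NN'(m/k)/\chi$, and so
\[
B+B'\ge(1+\theta)b_0+\log_2\chi-\log_2(m/k)-3 .
\]
Substituting the definition of $b_0$ and \eqref{chi} proves \eqref{l3}.
\end{proof}

\begin{corollary}\label{refute}
{\bf (The stated LPLR budget is unattainable)} For every fixed $k\ge1$ and $m\ge k+2$, Thm.~G.2 of \cite{lplr} fails for all large $n=d$, with row-norm bound $1$ and $\epsilon=1$.
\end{corollary}

\begin{proof}
For rank-$k$ matrices with singular values as in Thm.~\ref{lower}, the hypotheses of that result are met by budgets $B=\frac12\log_2\log n+O_m(1)$ and $B'=\frac12\log_2n+O_m(1)$. It then asserts $\E\fro{LR-A}^2\le1$, so some realization would have squared error at most $1$. For the matrix given by Thm.~\ref{lower} with $\mu=d/k$, this contradicts both \eqref{l1} and \eqref{l3}.
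\end{proof}

\subsection{Separate scales for rows and columns}

\begin{theorem}\label{lowerscales}
{\bf (Arbitrary row and column scales)} There is an absolute constant $C$ with the following property. Let $k\ge3$, $B,B'\ge1$ and $\min\{n,d\}\ge C\cL m^2/k$. There is a rank-$k$ matrix $A$ with row norms at most $1$ that is hard in the following sense. If $\fro{D_1ZZ'^\top D_2-A}^2\le\epsilon$ for real diagonal matrices $D_1,D_2$ and integer matrices $Z,Z'$ as in Thm.~\ref{lower}, then
\[
B+B'\ge\Big(1+\frac{k-2}m\Big)b-\tfrac32\log_2(m/k)-C .
\]
\end{theorem}

\begin{proof}
If $kb_0<2b$, then $b<\frac32\log_2(m/k)+3C_2$, and the claim is trivial. So assume $kb_0\ge2b$. In particular, $\eta\le1/32$.

Take $A=XY^\top/\sqrt{kd}$, where the rows of $X$ and of $Y$ are typical. By (T1), $ndk/16\le\fro{XY^\top}^2\le ndk/4$. Absorb the signs and zeros of $D_1,D_2$ into $Z,Z'$. We then have numbers $s_i,s'_j>0$ such that $\hat A_{ij}=\ip{z_i}{z'_j}/(s_is'_j)$ satisfies $\fro{\hat A-XY^\top}\le\eta\sqrt{ndk}$. Let $s$ be the $\lceil n/32\rceil$-th smallest $s_i$, and let $s'$ be the $\lceil d/32\rceil$-th smallest $s'_j$.

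{\bf Large scales}: Let $A_+$ and $\hat A_+$ be the submatrices of $XY^\top$ and $\hat A$ on which $s_i\ge s$ and $s'_j\ge s'$. We have removed fewer than $n/32$ rows of $XY^\top$, each of squared norm at most $kd/2$, and similarly for the columns. Hence $\fro{A_+}^2\ge ndk/32$, and $\tr(\hat A_+^\top A_+)\ge ndk/32-\eta\,ndk/2\ge ndk/64$. By (F4),
\[
\tr(\hat A_+^\top A_+)\le\frac{mNN'\sqrt{nd}}{ss'}\cdot\frac{\sqrt{nd}}2 .
\]
Therefore $ss'\le32NN'm/k$.

{\bf Small scales}: Restrict to $\cI=\{i:s_i\le s\}$ and $\cJ=\{j:s'_j\le s'\}$. Replace by zero every $z_i$ or $z'_j$ whose row or column of this block vanishes. Put $\tilde z_i=\lfloor s/s_i\rfloor z_i$ and $\tilde z'_j=\lfloor s'/s'_j\rfloor z'_j$. If $z_i\ne0$, then $\hat A_{ij}\ne0$ for some $j\in\cJ$, and integrality gives $s/s_i\le ss'|\hat A_{ij}|\le ss'\sqrt{ndk}$. Hence $\|\tilde z_i\|\le\Omega^{10}$, and likewise $\|\tilde z'_j\|\le\Omega^{10}$.

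The numbers $\lfloor s/s_i\rfloor s_i/s$ and $\lfloor s'/s'_j\rfloor s'_j/s'$ lie in $[\frac12,1]$. Choose $t_i,t'_j\in\cT_\eta$ within $\eta$ of them. Then
\[
\Big|\frac{\ip{\tilde z_i}{\tilde z'_j}}{ss'}-t_it'_j\ip{x_i}{y_j}\Big|\le|\hat A_{ij}-\ip{x_i}{y_j}|+2\eta\,|\ip{x_i}{y_j}| .
\]
The right-hand side has Frobenius norm at most $2\eta\sqrt{ndk}$, and $|\cI||\cJ|\ge nd/32^2$. So \eqref{hyp} holds with $\sigma_0=ss'$. Since $w\le b$, Prop.~\ref{denom} gives $\log_2(ss')\ge(1+\theta)b_0-2b/m$. Comparing the two bounds on $ss'$ completes the proof.
\end{proof}

\section{Limitations and further discussions}

{\bf Lower order terms}: Our constants are large and have not been optimized, and we report no experiments. The bounds match to leading order when $\log(m/k)+\log\cL=o(b)$. They do not give the sharp tradeoff when $m/k$ is exponential in $b$.

{\bf Size of the matrix}: The lower bound needs both $n$ and $d$ to be at least a constant multiple of $\cL m^2/k$. We do not determine the region when $m$ is comparable to $\min\{n,d\}$, or when $b<c$. The upper bound has neither restriction.

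{\bf Other formats}: The third inequality in \eqref{region} relies on the product being an integer matrix up to row and column scales. It does not cover nonuniform codebooks, or formats that give each of the $m$ inner coordinates its own scale.

\end{document}
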